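# Complementary Masks for Conditional Tensor Diffusion: Sharp Rates for Training-Mask Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional tensor diffusion learns the distribution of missing control outcomes by applying the treatment mask to complete training tensors. We ask whether the treatment mask is the right mask to train on. In a Tucker factor model with a smooth nonparametric core and strong factors, it is not. The accuracy of masked score matching is governed by one number, the *imbalance* of the training masks. We prove an upper bound in terms of this number and, when the core is sufficiently smooth, a matching lower bound for every family of smooth candidate cores and every penalty. Training on the treatment mask alone misses the minimax rate by a power of the sample size, and independent random masks close the gap only when polynomially many are used. One random mask together with its complement attains the minimax rate, without logarithmic factors, simultaneously for all nondegenerate treatment masks. The separation survives estimation of the Tucker loadings.

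## 1. Introduction

Counterfactual analysis of a treated panel or tensor requires the law of the missing control outcomes given the observed ones. Kong et al. (2026) learn this law with a diffusion model. They hide the treated entries in each complete training tensor and fit a conditional score whose nonlinear part acts on a low-dimensional Tucker core. The mask used in training is the mask used in generation.

Their score decomposition shows that this choice is not forced. Given the loadings and the noise, the conditional score for every mask is determined by one unknown function, the core density. One may therefore train on some masks and generate under another. We ask which training masks give the most accurate counterfactual distribution.

Let $n$ be the number of training tensors, $p$ the number of entries, $\sigma$ the noise level, $r$ the core dimension, and $s$ the smoothness of the core density. The visible entries of each training mask give a least-squares estimate of the core. The imbalance $\mathfrak b$ measures how far the average of these estimates lies from the estimate based on the complete tensor. For $\sigma\le n^{-1/(2s+r)}$ we obtain the following conditional Kullback–Leibler (KL) risks.

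| Training masks | $\mathfrak b^2$ | Risk on the treatment mask |
|---|---|---|
| The treatment mask | $\asymp1$ | $\sigma^2(n\sigma^2)^{-\frac{2s-2}{2s+r-2}}$ |
| $k$ independent random masks | $\asymp1/k$ | $\sigma^2\max\{(kn\sigma^2)^{-\frac{2s-2}{2s+r-2}},\,n^{-\frac{2s-2}{2s+r}}\}$ |
| A random mask and its complement | $\lesssim1/p$ | $\sigma^2n^{-\frac{2s-2}{2s+r}}$ |

The last rate is minimax among all estimators. Each of the two losses in the last row is polynomially suboptimal by itself, but their average is optimal.

### 1.1. Contributions

We make three contributions. First, we identify the source of the inefficiency. The masked loss carries a signal of order $\sigma^2$ and an ancillary fluctuation of order $\sigma\mathfrak b$. This yields a risk bound for any distribution of nondegenerate training masks.

Second, we prove a matching lower bound for the training criterion itself. A testing argument cannot give this bound, because the data contain enough information to do better. We instead plant a rival core in the ancillary noise without changing the law of the sample, and show that the criterion prefers the rival.

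Third, we allow unknown loadings. Complementary masks with estimated loadings can be polynomially more accurate than the treatment mask with known loadings.

### 1.2. Related Literature

**Conditional diffusion and factor models.** Kong et al. (2026) bound the KL error of an early-stopped conditional law, with leading term $n^{-5/(3r+15)}$, under Lipschitz conditions different from ours. They do not compare training masks or give lower bounds. Fu et al. (2024) obtain minimax rates for conditional diffusion with general Hölder conditional densities, and our core class follows their class of Gaussian densities times bounded smooth factors. Chakraborty and Dunson (2026) study density estimation in factor models. Kim and Sen (2026) and Chen and Wu (2026) derive posterior accuracy from an unconditional fit at a fixed noise level. The two exponents in our table are the classical ones for estimating a regression function and a derivative (Stone 1982). What is new is that the training masks decide which one applies.

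**Efficiency of masked losses.** Masked losses are composite likelihoods. Liang and Jordan (2008) and Li et al. (2024) show that larger masks reduce asymptotic variance in parametric models, where the convergence rate is unaffected. Cai and Shi (2026) show that masked prediction can be insensitive to mode weights, and that low-visibility masks restore sensitivity. Medina Moreira et al. (2026) study the number of masks per sample for masked autoencoders, using a replica analysis. Our results concern nonparametric exponents, and the designs in the last two rows of the table hide the same fraction of entries.

**Antithetic variates.** The idea of pairing a mask with a mirrored one is not ours. Jia et al. (2025) use it to reduce the Monte Carlo variance of masked diffusion training. The analogous cancellation for small-noise denoising score matching appears in Wang et al. (2020) and Meng et al. (2021). We know of no earlier result showing that complementary masks change a statistical rate, or that regularization cannot substitute for them.

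**Organization.** Section 2 describes the model and the estimators. Section 3 introduces imbalance. Section 4 states the rates, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\gamma=\mathcal N(0,I_r)$, $Pg=\int g\,dP$, and $\|g\|_{C^s}=\max_{j\le s}\sup|\nabla^jg|$. For $S\subseteq[p]$, $M_S$ is the coordinate projection onto $S$. Constants $c,C>0$ depend only on the fixed parameters $D,r,s,L,c_0$ below. The symbol $\widetilde O$ hides powers of $\log n$.

## 2. Masked Score Matching: Preliminaries

### 2.1. Model and Counterfactual Target

In vectorized form, the control-world tensor of Kong et al. (2026) is

$$X=Af+\sigma e\in\mathbb R^p,\qquad A=A_D\otimes\cdots\otimes A_1,\qquad A_d^\top A_d=I_{r_d}.$$

Here $A_d$ is $p_d\times r_d$, $p=\prod_dp_d$, $r=\prod_dr_d$, and $\sigma=p^{-\beta/2}$ with $\beta\le1$. The loadings are known until Section 4.3.

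**Assumption 2.1 (Smooth core and strong factors).** The noise $e\sim\mathcal N(0,I_p)$ is independent of $f$. For an integer $s\ge2$ and a constant $L>1$, the density $u$ of $f$ with respect to $\gamma$ belongs to

$$\mathcal U=\{u:\ \gamma u=1,\ u\ge1/L,\ \|u\|_{C^s}\le L\}.$$

The noise level is known and satisfies $1/n\le\sigma\le h_n:=n^{-1/(2s+r)}$.

Let $P_u$ be the law of $X$, and let $G=P_1$ be the Gaussian member. We write $\|\cdot\|$ for the norm in $L^2(\gamma)$ or $L^2(G)$.

A mask is a set $S\subseteq[p]$ of hidden entries. Fix $c_0\in(0,1/4]$ and call $S$ *regular* if

$$c_0I\preceq B_S\preceq(1-c_0)I,\qquad B_S=A^\top M_{S^c}A.$$

Thus the hidden and visible entries each carry a fixed share of the information about every core direction. If whole days are treated, for example, this is a condition on the day loadings alone.

Let $K_u^S$ be the conditional density of $X_S$ given $X_{S^c}$ under $P_u$. The loss of a conditional law $K$ is

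$$\mathcal K_S(u,K)=\mathbb E_{P_u}\operatorname{KL}\{K_u^S(\cdot\mid X_{S^c})\,\|\,K(\cdot\mid X_{S^c})\}.$$

We abbreviate $\mathcal K_S(u,K^S_{u'})$ to $\mathcal K_S(u,u')$. The treatment mask $\mathcal T$ is assumed regular.

### 2.2. Training Designs and Estimators

Given $X=x$, diffuse the hidden block by $dX_{S,t}=-\frac12X_{S,t}\,dt+d\mathsf W_t$, where $\mathsf W$ is Brownian motion. Let $\mathsf r_t$ be the transition score, and let $\mathsf s_{u,t}$ be the conditional score implied by a candidate core $u$. The denoising loss at time $t$ is $J_t(u)=\mathbb E[|\mathsf s_{u,t}-\mathsf r_t|^2\mid X=x]$. The following identity is a conditional form of the likelihood identity of Song et al. (2021).

**Proposition 2.1 (Integrated masked loss).** For every $u\in\mathcal U$, $S$ and $x$,

$$\int_0^\infty\{J_t(u)-J_t(1)\}\,dt=-2\log\frac{K_u^S(x_S\mid x_{S^c})}{K_1^S(x_S\mid x_{S^c})}.$$

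A *design* $\nu$ is a probability distribution on regular masks. Put

$$\ell_u=\sum_S\nu(S)\log(K_u^S/K_1^S).$$

Given independent training tensors $X_1,\dots,X_n\sim P_u$, a *$\nu$-trained estimator* is any measurable

$$\widehat u\in\operatorname*{arg\,max}_{u'\in\mathcal F}\Big\{\sum_{i=1}^n\ell_{u'}(X_i)-\operatorname{pen}(u')\Big\}.\tag{2.1}$$

The family $\mathcal F\subseteq\mathcal U$ and the penalty $\operatorname{pen}:\mathcal F\to\mathbb R$ may depend on everything except the data and the true core. By Proposition 2.1, (2.1) is penalized masked score matching. Counterfactuals are generated from $K_{\widehat u}^{\mathcal T}$. When $\nu$ is the point mass at $\mathcal T$, the criterion is that of Kong et al. (2026), applied to exact scores without truncating diffusion time.

## 3. The Imbalance of a Training Design

### 3.1. Definition and Examples

The least-squares estimate of $f$ from the visible entries is $\Psi_SX$, where $\Psi_S=B_S^{-1}A^\top M_{S^c}$. The estimate from the complete tensor is $A^\top X$. Define the *imbalance*

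$$\mathfrak b_\nu=\Big|A^\top-\sum_S\nu(S)\Psi_S\Big|.$$

Regularity gives $\mathfrak b_\nu\le C$. A *fair* mask hides each entry independently with probability $1/2$. Random masks are drawn once and shared by all training tensors.

**Proposition 3.1 (Imbalance of basic designs).**

(a) A single regular mask $S$ has $\mathfrak b_\nu^2=\operatorname{tr}(B_S^{-1})-r\asymp1$.

(b) Let $S$ be regular, and let $b_1,\dots,b_r$ be the eigenvalues of $B_S$. If $\nu(S)=w$ and $\nu(S^c)=1-w$, then

$$\mathfrak b_\nu^2=\sum_{j=1}^r\frac{(b_j-w)^2}{b_j(1-b_j)}.$$

(c) Suppose the rows $a_i$ of $A$ satisfy $\max_i|a_i|^2=O(1/p)$, and let $k=o(p)$. Then $k$ independent fair masks are all regular with probability tending to one. With equal weights they have $\mathfrak b_\nu^2=(1+o_P(1))\,r/k$. One fair mask and its complement, equally weighted, have $\mathfrak b_\nu^2=O_P(1/p)$.

### 3.2. Decomposition of the Masked Loss

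Put $\varrho=(1+\sigma^2)^{-1/2}$, $Y=\varrho A^\top X$, and $\mathsf Ou(y)=\mathbb E\,u(\varrho(y+\sigma Z))$ with $Z\sim\gamma$. Under $G$ we have $Y\sim\gamma$, and

$$\frac{dP_u}{dG}=G[u(f)\mid X]=e^{\phi_u(Y)},\qquad\phi_u=\log\mathsf Ou.$$

This density lies in $[1/L,L]$. Since $\nabla^j\mathsf Ou=\varrho^j\mathsf O\nabla^ju$, we also have $\|\phi_u\|_{C^s}\le C$. For any bounded $\phi$, define

$$\ell[\phi]=\phi(Y)-\sum_S\nu(S)\log G[e^{\phi(Y)}\mid X_{S^c}],$$

so that $\ell_u=\ell[\phi_u]$. Finally, let

$$W=\Big(A^\top-\sum_S\nu(S)\Psi_S\Big)X.$$

Because $\Psi_SA=I$, the vector $W$ depends only on $(I-AA^\top)e$. It is centered Gaussian, independent of $Y$, and satisfies $\mathbb E|W|^2=\sigma^2\mathfrak b_\nu^2$ under every $P_u$.

**Proposition 3.2 (Signal and ancillary noise).**

(a) For regular $S$, $u,u'\in\mathcal U$ and $\Delta=\phi_u-\phi_{u'}$,

$$c\sigma^2\|\nabla\Delta\|^2-C\sigma^{2s}\|\Delta\|_{C^s}^2\le\mathcal K_S(u,u')\le C\sigma^2\|\nabla\Delta\|^2.$$

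(b) If $\phi,\phi'$ have $C^s$ norms bounded by a constant and $\Delta=\phi-\phi'$, then

$$\big\|\ell[\phi]-\ell[\phi']-\nabla\Delta(Y)^\top W\big\|\le C\sigma^2\big(\|\nabla\Delta\|+\|\nabla^2\Delta\|\big).$$

(c) There is a function $\Lambda\ge0$ with $Ge^\Lambda\le C$ such that, for all such $\phi,\phi'$,

$$|\ell[\phi]-\ell[\phi']|\le C\Lambda\big\{(\sigma\mathfrak b_\nu+\sigma^2)\|\nabla\Delta\|_\infty+\sigma^2\|\nabla^2\Delta\|_\infty\big\}.$$

The expected loss therefore measures the error in the core score on the scale $\sigma^2$. The realized loss also contains a term of order $\sigma\mathfrak b_\nu$, driven by noise that carries no information about $u$. A fair mask and its complement contribute this term with nearly opposite signs.

## 4. Rates of Counterfactual Distribution Recovery

### 4.1. The Minimax Benchmark and an Upper Bound

**Theorem 4.1 (Minimax lower bound).** Under Assumption 2.1, for all large $n$, every estimator $\widehat K$ satisfies

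$$\sup_{u\in\mathcal U}\mathbb E\,\mathcal K_{\mathcal T}(u,\widehat K)\ge c\sigma^2h_n^{2s-2}.$$

Define the resolution of a design by

$$h_\nu=\min\Big[1,\ \max\Big\{h_n,\ \Big(\frac{\mathfrak b_\nu^2}{n\sigma^2}\Big)^{1/(2s+r-2)}\Big\}\Big].$$

**Theorem 4.2 (Rate achieved by a design).** Under Assumption 2.1, for every design $\nu$ there is a finite family $\mathcal F\subseteq\mathcal U$, depending only on $h_\nu$, whose unpenalized $\nu$-trained estimator satisfies

$$\sup_{u\in\mathcal U}\mathbb E\max_{\mathcal T\text{ regular}}\mathcal K_{\mathcal T}(u,\widehat u)\le C\sigma^2h_\nu^{2s-2}.$$

The maximum is inside the expectation, so one fit serves all regular treatment masks. Any design with $\mathfrak b_\nu\lesssim\sigma/h_n$ attains the minimax rate. Since $p^{-1/2}\le\sigma$, this includes the complementary pair of Proposition 3.1(c).

### 4.2. A Lower Bound for Every Family and Penalty

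**Theorem 4.3 (The cost of imbalance).** Suppose Assumption 2.1 holds, and fix $\iota>0$. Let $\nu$ be any design, and let $h\in[h_n,h_\nu]$ satisfy

$$h^s\big\{1+\mathfrak b_\nu^{-2}(\sigma/h)^{2s-r-2}\big\}\le n^{-\iota}.\tag{4.1}$$

Then, for all large $n$, every $\nu$-trained estimator satisfies

$$\sup_{u\in\mathcal U}\mathbb E\,\mathcal K_{\mathcal T}(u,\widehat u)\ge c\sigma^2h^{2s-2}.$$

**Corollary 4.1 (Exact rate of masked training).** Suppose Assumption 2.1 holds and either $r\le2s-4$, or $\nu$ is a single mask and $r\le2s-2$. If $h_\nu\le n^{-\iota}$ for a fixed $\iota>0$, then

$$\inf_{\widehat u\ \nu\text{-trained}}\ \sup_{u\in\mathcal U}\mathbb E\,\mathcal K_{\mathcal T}(u,\widehat u)\asymp\sigma^2h_\nu^{2s-2}.$$

Without the restriction on $h_\nu$, a minimax-rate $\nu$-trained estimator exists if and only if $\mathfrak b_\nu\lesssim\sigma/h_n$.

For $r\le2s-4$, the number of independent fair masks that is necessary and sufficient is therefore of order $p^\beta n^{-2/(2s+r)}$. Two complementary masks always suffice.

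The treatment mask is suboptimal in every core dimension, for a range of noise levels. Take $\sigma=n^{-\epsilon}h_n$. A single mask has $h_\nu\asymp h_nn^{2\epsilon/(2s+r-2)}$, and (4.1) holds at $h=h_\nu$ when $\epsilon>0$ is small enough in terms of $r$ and $s$. Its best risk then exceeds the minimax risk by a factor of order $n^{4\epsilon(s-1)/(2s+r-2)}$.

**Remark 4.1 (General score networks).** Theorem 4.3 does not cover networks that are not the score of any core law. A weaker statement holds for all estimators and all $r$. Suppose a risk bound remains valid when the observed block of each training tensor is drawn from its law under $G$ and the hidden block from $K_u^{\mathcal T}$. Then the bound is at least $c\sigma^2h_\nu^{2s-2}$, with $\nu$ the point mass at $\mathcal T$. An analysis that treats the observed block only as a covariate therefore cannot improve on the first row of the table. The proof is in Section EC.4.

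### 4.3. Unknown Tucker Loadings

Let $\widehat A$ maximize $\sum_{i\le n/2}|\Gamma^\top X_i|^2$ over $\Gamma=\Gamma_D\otimes\cdots\otimes\Gamma_1$ with $\Gamma_d^\top\Gamma_d=I_{r_d}$. On the remaining tensors, compute the estimator of Theorem 4.2 with loadings $\widehat A$, resolution $h_{n/2}$, and a fair mask paired with its complement. Let $\widehat K^{\mathcal T}$ be the fitted conditional law, and let $p_{\max}=\max_dp_d$.

**Corollary 4.2 (Complementary masks with estimated loadings).** Suppose Assumption 2.1 holds, $\max_i|a_i|^2=O(1/p)$, and $p_{\max}=o(n)$. Then, uniformly over $u\in\mathcal U$,

$$\max_{\mathcal T\text{ regular}}\mathcal K_{\mathcal T}(u,\widehat K^{\mathcal T})=O_P\Big(\sigma^2n^{-\frac{2s-2}{2s+r}}+\frac{p_{\max}}n\Big).$$

For example, take matrices with $p_1=p_2\asymp n^{1/5}$, a $2\times2$ core, $s=3$ and $\beta=1$. Complementary masks achieve $n^{-4/5}$ with unknown loadings. Training on the treatment mask cannot improve on $n^{-7/10}$, even with known loadings and the best family and penalty.

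## 5. Conclusion

The best masks for training need not resemble the treatment pattern. What matters is that their least-squares core estimates average to the complete-data estimate. A random mask and its complement achieve this with two loss evaluations per tensor.

Our analysis assumes white noise of known variance, exact candidate scores and exact optimization. The estimator in Theorem 4.2 is not claimed to be computationally efficient. When $r$ is large relative to $s$, the exact rate of an unbalanced design outside the range (4.1) remains open.

# Appendix: Technical Proofs

Write $\mathfrak b=\mathfrak b_\nu$, $G_S=G[\,\cdot\mid X_{S^c}]$ and $\mathcal K_\nu=\sum_S\nu(S)\mathcal K_S$. We use two standard facts.

*Hermite expansion.* If $g=\sum_kg_k$ is the decomposition of $g\in L^2(\gamma)$ by degree, then

$$\|\nabla^jg\|^2=\sum_kk(k-1)\cdots(k-j+1)\|g_k\|^2.$$

Hence $\sum_kk^s\|g_k\|^2\le C\|g\|_{C^s}^2$. Splitting the sums at $k=h^{-2}$ gives, for $\|g\|_{C^s}\le C$ and $0<h\le1$,

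$$\|\nabla g\|\le h^{-1}\|g\|+Ch^{s-1},\qquad\|\nabla^2g\|\le h^{-1}\|\nabla g\|+Ch^{s-2}.\tag{EC.1}$$

*Entropy.* A bounded subset of $C^s$ on a unit cube has a supremum-norm $\delta$-net of log-cardinality at most $C\delta^{-r/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1).

## EC.1. Proof of Proposition 2.1

Let $p_{u,t}$ be the density obtained by diffusing $K_u^S(\cdot\mid x_{S^c})$. The Fokker–Planck equation, Itô's formula and Gaussian integration by parts give

$$\frac d{dt}\mathbb E\log p_{u,t}(X_{S,t})=\mathbb E\big[\operatorname{div}\mathsf s_{u,t}+\tfrac12|\mathsf s_{u,t}|^2\big]+\tfrac{|S|}2=\tfrac12J_t(u)-\tfrac12\mathbb E|\mathsf r_t|^2+\tfrac{|S|}2.$$

Subtract the same identity for $u=1$ and integrate. The ratio $p_{u,t}/p_{1,t}$ is the Gaussian posterior mean of the bounded continuous function $K_u^S/K_1^S$, so it is bounded above and away from zero. Evaluated at $X_{S,t}$, it tends in probability to $(K_u^S/K_1^S)(x)$ as $t\to0$ and to $1$ as $t\to\infty$. ∎

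## EC.2. Proof of Proposition 3.1

Part (a) follows from $\Psi_S\Psi_S^\top=B_S^{-1}$ and $\Psi_SA=I$.

For (b), write $B=B_S$. Then

$$w\Psi_S+(1-w)\Psi_{S^c}-A^\top=(wI-B)B^{-1}A^\top M_{S^c}+(B-wI)(I-B)^{-1}A^\top M_S.$$

The two terms are orthogonal. Their squared norms are $\sum_j(b_j-w)^2/b_j$ and $\sum_j(b_j-w)^2/(1-b_j)$.

For (c), we have $B_S-I/2=\frac12\sum_i\epsilon_ia_ia_i^\top$ with independent signs $\epsilon_i$, and $\sum_i|a_i|^4=O(1/p)$. Thus $\mathbb E|B_S-I/2|^2=O(1/p)$. By Hoeffding's inequality, $S$ fails to be regular with probability exponentially small in $p$. The claim for the pair now follows from (b).

For $k$ masks, use $|\Psi_S-2A^\top M_{S^c}|\le C|B_S-I/2|$ to obtain

$$\mathfrak b=\Big(\sum_i|a_i|^2\bar\epsilon_i^{\,2}\Big)^{1/2}+O_P(p^{-1/2}),$$

where the $\bar\epsilon_i$ are independent averages of $k$ signs. The sum has mean $r/k$ and variance $O(p^{-1}k^{-2})$. ∎

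## EC.3. Proof of Proposition 3.2

Under $G$, the law of $Y$ given $X_{S^c}$ is $\mathcal N(m_S,\Sigma_S)$, where

$$m_S=\varrho^{-1}(B_S+\sigma^2I)^{-1}B_S\Psi_SX,\qquad\Sigma_S=\sigma^2(I-B_S)(B_S+\sigma^2I)^{-1}.$$

Regularity gives $c\sigma^2I\preceq\Sigma_S\preceq C\sigma^2I$. Put $R_S=Y-m_S$ and $\bar R=\sum_S\nu(S)R_S$. Since $\varrho=1+O(\sigma^2)$ and $(B_S+\sigma^2I)^{-1}B_S=I+O(\sigma^2)$,

$$\bar R=W+W',\qquad\|W'\|\le C\sigma^2,\tag{EC.2}$$

where $W'$ is linear in $X$.

*Part (a).* The conditional KL divergence equals $\int_0^1(1-t)\operatorname{Var}_t(\Delta(Y))\,dt$, with the variance taken under the tilt of $G_S$ by $e^{\phi_u-t\Delta}$. These tilts and $dP_u/dG$ are bounded above and below. Hence

$$\mathcal K_S(u,u')\asymp G\operatorname{Var}_G(\Delta(Y)\mid X_{S^c}).$$

The Gaussian Poincaré inequality gives the upper bound. The squared canonical correlations between $Y$ and $X_{S^c}$ are at most $1-c\sigma^2$. By Mehler's formula, the right side is therefore at least

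$$\sum_k\{1-(1-c\sigma^2)^k\}\|\Delta_k\|^2\ge c'\sigma^2\sum_{k\le\sigma^{-2}}k\|\Delta_k\|^2.$$

Finally, $\sum_{k>\sigma^{-2}}k\|\Delta_k\|^2\le C\sigma^{2s-2}\|\Delta\|_{C^s}^2$.

*Parts (b) and (c).* With $\phi_t=\phi'+t\Delta$, we have

$$\log G_Se^\phi-\log G_Se^{\phi'}=G_S\Delta+E_S,\qquad E_S=\int_0^1\frac{\operatorname{Cov}_G(\Delta,e^{\phi_t}\mid X_{S^c})}{G_Se^{\phi_t}}\,dt.$$

Cauchy–Schwarz and Poincaré give $|E_S|\le C\sigma^2(G_S|\nabla\Delta|^2)^{1/2}$.

Next let $F_S=\Delta(Y)-G_S\Delta-\nabla\Delta(Y)^\top R_S$. Condition on $X_{S^c}$ and put $g(z)=\Delta(m_S+\Sigma_S^{1/2}z)$. Since $z^\top\nabla g=\sum_kkg_k+\operatorname{tr}\nabla^2g$,

$$F_S=-\sum_{k\ge2}(k-1)g_k-\operatorname{tr}\nabla^2g.$$

Its conditional $L^2$ norm is at most $(1+\sqrt r)\|\nabla^2g\|$. Hence $\|F_S\|\le C\sigma^2\|\nabla^2\Delta\|$. Taylor expansion about $Y$ also gives $|F_S|\le C(|R_S|^2+\sigma^2)\|\nabla^2\Delta\|_\infty$.

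By these definitions,

$$\ell[\phi]-\ell[\phi']=\nabla\Delta(Y)^\top\bar R+\sum_S\nu(S)(F_S-E_S).$$

From (EC.2), $G[|W'|^2\mid Y]\le C\sigma^4(1+|Y|^2)$. Gaussian integration by parts gives $\|y_jg\|\le2\|\partial_jg\|+\|g\|$. Therefore

$$\|\nabla\Delta(Y)^\top W'\|\le C\sigma^2(\|\nabla\Delta\|+\|\nabla^2\Delta\|),$$

which proves (b). Part (c) holds with

$$\Lambda=c\Big\{1+\frac{|\bar R|}{\sigma\mathfrak b+\sigma^2}+\sum_S\nu(S)\frac{|R_S|^2}{\sigma^2}\Big\}.$$

For small $c$, Jensen's inequality and Gaussian tails give $Ge^\Lambda\le C$. ∎

## EC.4. Proof of Theorem 4.1 and Remark 4.1

*A family of cores.* Fix a nonzero smooth radial function $\chi$ supported in the unit ball, and a unit vector $v\in\mathbb R^r$. For small $h$, choose $N\asymp h^{-r}$ disjoint balls of radius $h$ in the unit ball, with centers $y_j$. For $\vartheta\in\mathbb R^N$, let

$$w_\vartheta(y)=\sum_j\vartheta_j\chi((y-y_j)/h),\qquad q_\vartheta=h\,v^\top\nabla w_\vartheta.$$

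Then $|q_\vartheta|\le C\max_j|\vartheta_j|$, and in $L^2(\gamma)$,

$$\langle q_\vartheta,q_{\vartheta'}\rangle=\sum_j\pi_j\vartheta_j\vartheta_j',\qquad\pi_j\asymp1/N.$$

For $\theta\in\{\pm1\}^N$, put $u_\theta=1+\kappa h^s(w_\theta-\gamma w_\theta)$. For small $\kappa>0$, $u_\theta\in\mathcal U$. Write $\phi_\theta$ and $P_\theta$ for the corresponding objects. With $C$ independent of $\kappa$,

$$|e^{\phi_\theta}-1|\le C\kappa h^s,\qquad\|\nabla\phi_\theta\|\le C\kappa h^{s-1},\qquad\|\phi_\theta\|_{C^s}\le C\kappa.\tag{EC.3}$$

The operator $\mathsf O$ multiplies degree $k$ by $\varrho^k$, so $\|\mathsf Oq-q\|\le\sigma\|\nabla q\|$. Since $v^\top\nabla\phi_\theta=\kappa h^{s-1}\varrho\,e^{-\phi_\theta}\mathsf Oq_\theta$, it follows that

$$\|v^\top\nabla\phi_\theta-\kappa h^{s-1}q_\theta\|\le C\kappa h^{s-1}(\sigma/h+h^s).\tag{EC.4}$$

*Theorem 4.1.* Take $h=K_0h_n$ with $K_0$ a large constant, so that $\sigma/h\le1/K_0$. The Varshamov–Gilbert bound supplies $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. By (EC.3), (EC.4) and Proposition 3.2(a), any two satisfy

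$$\mathcal K_{\mathcal T}(u_\theta,u_{\theta'})\ge c\kappa^2\sigma^2h^{2s-2}.$$

Their conditional densities have bounded ratios. The same lower bound therefore holds for their squared conditional Hellinger distance, averaged over $X_{\mathcal T^c}$ under $G$. This average is a squared metric on conditional laws and is dominated by $L\mathcal K_{\mathcal T}$.

On the other hand,

$$n\operatorname{KL}(P_\theta\|G)\le Cn\kappa^2h^{2s}\le C\kappa^2K_0^{2s+r}N.$$

For small $\kappa$, Fano's inequality (Tsybakov 2009, Chapter 2) proves the theorem.

*Remark 4.1.* If $h_\nu\le K_0h_n$, use Theorem 4.1. Otherwise take $h=\min(h_\nu,h_0)$ for a small constant $h_0$. The separation above is unchanged. The modified sample has divergence at most $Cn\kappa^2\sigma^2h^{2s-2}\le C\kappa^2N$ from $G^{\otimes n}$, so Fano's inequality applies again. ∎

## EC.5. Proof of Theorem 4.2

Put $h=h_\nu$. We prove a stronger statement, needed in Section EC.8. If the sample is i.i.d. from any $P$ with $\chi^2(P\|P_u)\le\zeta^2$, then

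$$\sigma^2\,\mathbb E\|\nabla(\phi_{\widehat u}-\phi_u)\|^2\le C(\sigma^2h^{2s-2}+\zeta^2).\tag{EC.5}$$

The theorem follows from $\zeta=0$ and Proposition 3.2(a). The case $h=1$ is trivial, so assume $h<1$. Then $\bar{\mathfrak b}:=\mathfrak b+\sigma/h$ satisfies

$$\bar{\mathfrak b}\le C,\qquad\bar{\mathfrak b}^2\le4n\sigma^2h^{2s+r-2}.$$

*Step 1: the candidate family.* On the unit cube centered at $z\in\mathbb Z^r$, cover $\mathcal U$ with supremum-norm accuracy $h^se^{|z|}$. The log-cardinalities sum to at most $Ch^{-r}$, and the resulting $L^2(\gamma)$ error is at most $Ch^s$. Hence $\mathcal U$ contains a $Ch^s$-net $\mathcal F$ in $L^2(\gamma)$ with $\log|\mathcal F|\le Ch^{-r}$.

Let $u^\circ\in\mathcal F$ be nearest to $u$. Then $\|\phi_{u^\circ}-\phi_u\|\le Ch^s$, and (EC.1) gives $\|\nabla(\phi_{u^\circ}-\phi_u)\|\le Ch^{s-1}$.

*Step 2: one competitor.* Take $u'\in\mathcal F$ with

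$$d:=\|\nabla(\phi_{u'}-\phi_u)\|\ge C_1(h^{s-1}+\zeta/\sigma),$$

where $C_1$ is large, and put $g=\ell_{u'}-\ell_{u^\circ}$. Proposition 3.2, (EC.1) and $\sigma\le h$ give

$$P_ug=\mathcal K_\nu(u,u^\circ)-\mathcal K_\nu(u,u')\le-c\sigma^2d^2,\qquad P_ug^2\le C\sigma^2\bar{\mathfrak b}^2d^2,\qquad|g|\le C\sigma\bar{\mathfrak b}\Lambda.$$

Let $t=\tau/\bar{\mathfrak b}^2$ with $\tau$ a small constant. Then $t|g|\le C\tau h\Lambda$. Splitting according to whether this bound exceeds one,

$$P_u[g^2e^{2t|g|}]\le C\sigma^2\bar{\mathfrak b}^2(d^2+e^{-1/h})\le C\sigma^2\bar{\mathfrak b}^2d^2.$$

By Cauchy–Schwarz, $Pe^{tg}\le P_ue^{tg}+\zeta\{P_u(e^{tg}-1)^2\}^{1/2}$. Therefore

$$Pe^{tg}\le1-ct\sigma^2d^2+Ct^2\sigma^2\bar{\mathfrak b}^2d^2+C\zeta t\sigma\bar{\mathfrak b}d\le\exp(-c'\sigma^2d^2/\bar{\mathfrak b}^2).$$

*Step 3: union bound.* The event $\widehat u=u'$ requires $\sum_ig(X_i)\ge0$. By Step 2, its probability is at most $\exp(-ch^{-r}d^2/h^{2s-2})$. Thus, for $x\ge C_1$,

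$$\mathbb P\big\{\|\nabla(\phi_{\widehat u}-\phi_u)\|\ge x(h^{s-1}+\zeta/\sigma)\big\}\le\exp\{h^{-r}(C-cx^2)\}.$$

Integration proves (EC.5). ∎

## EC.6. Proof of Theorem 4.3

We choose small constants $c_1,\kappa,\eta$ and then a large constant $K_0$, in that order. If $h\le K_0h_n$, Theorem 4.1 applies. Otherwise $h\le h_\nu$ implies

$$\sigma/h\le1/K_0,\qquad\mathfrak b^2\ge n\sigma^2h^{2s+r-2}\ge K_0^2\sigma^2/h^2.\tag{EC.6}$$

Condition (4.1) implies that $h$ is polynomially small in $n$.

Let $v$ be a leading unit eigenvector of $\operatorname{Cov}(W)$, and put $\varsigma=\operatorname{sign}(v^\top W)$. Then $\mathbb E[\varsigma W]=\omega v$ with $\omega\asymp\sigma\mathfrak b$. Use the cores of Section EC.4 with this $v$ and $h$, and define the cells

$$\mathcal F_\vartheta=\{u\in\mathcal F:\|\nabla(\phi_u-\phi_\vartheta)\|\le\eta\kappa h^{s-1}\},\qquad\vartheta\in\{\pm1\}^N.$$

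Let $\mathcal F_*$ be their union. By (EC.1) and (EC.3), every $u\in\mathcal F_*$ satisfies

$$\|\nabla\phi_u\|\le C\kappa h^{s-1},\qquad\|\nabla^2\phi_u\|\le Ch^{s-2}.\tag{EC.7}$$

All suprema below can be restricted to countable sets, by separability of $\mathcal U\times\mathbb R$ under locally uniform convergence.

*Step 1: planting a rival.* Draw $\theta,\theta'$ independently and uniformly from $\{\pm1\}^N$, and put $\lambda=c_1\sqrt{N/n}$. Generate the sample recursively. Given $\theta,\theta'$ and the past, let $X_i$ have density

$$\rho_i=e^{\phi_\theta(Y)}+\lambda\,\varsigma\,q_{\theta'-\mu_i}(Y),\qquad\mu_i=\mathbb E[\theta'\mid\theta,X_1,\dots,X_{i-1}],$$

with respect to $G$. Centering by a posterior mean is the innovation device of filtering theory. Since $\varsigma$ is symmetric and independent of $Y$, we have $G\rho_i=1$. Since $\lambda\le Ch^s$, we have $|\rho_i-1|\le\varepsilon:=Ch^s$.

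Averaging over $\theta'$ given $\theta$ and the past removes the second term of $\rho_i$. Hence, **given $\theta$ alone, the sample is exactly i.i.d. from $P_\theta$**.

By the chain rule, the mutual information between $\theta'$ and the sample, given $\theta$, is

$$\sum_i\mathbb E\operatorname{KL}(\rho_iG\,\|\,P_\theta)\le Cn\lambda^2=Cc_1^2N.$$

The coordinates of $\theta'$ are independent, so this also bounds the sum of their individual informations. Pinsker's inequality then gives

$$\mathbb E|\mu_i|^2\le Cc_1^2N,\qquad i\le n.\tag{EC.8}$$

*Step 2: separating the penalty from the planted pair.* Realize the same process as follows. Draw independent $I_i\sim\operatorname{Bernoulli}(\varepsilon)$ and $Z_i\sim G$, independently of $(\theta,\theta')$. If $I_i=0$, set $X_i=Z_i$. Otherwise draw $X_i$ from the $G$-density $(\rho_i-1+\varepsilon)/\varepsilon\in[0,2]$.

The criterion in (2.1) equals $V(u)+\mathcal D(u)+\mathcal M(\ell_u)$, where

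$$V(u)=\sum_i(1-I_i)\ell_u(Z_i)-\operatorname{pen}(u),\qquad\mathcal D(u)=\sum_iG[(\rho_i-1+\varepsilon)\ell_u],$$

and

$$\mathcal M(g)=\sum_i\big\{I_ig(X_i)-G[(\rho_i-1+\varepsilon)g]\big\}$$

is a martingale sum. The process $V$ is independent of the exchangeable pair $(\theta,\theta')$. With $\sup\emptyset=-\infty$, this yields

$$\mathbb P\Big\{\sup_{\mathcal F_{\theta'}}V\ge\sup_{\mathcal F_\theta}V\Big\}\ge\frac12.\tag{EC.9}$$

This is the only place where the penalty enters.

*Step 3: the drift favors the rival.* We have

$$\mathcal D(u)=n\{P_\theta\ell_u-(1-\varepsilon)G\ell_u\}+\lambda\sum_iG[\varsigma\,q_{\theta'-\mu_i}(Y)\,\ell_u].$$

Here $P_\theta\ell_u=\mathcal K_\nu(u_\theta,1)-\mathcal K_\nu(u_\theta,u)$ and $G\ell_u=-\mathcal K_\nu(1,u)$. On $\mathcal F_*$, both are at most $C\kappa^2\sigma^2h^{2s-2}$ in absolute value.

Apply Proposition 3.2(b) with $\phi'=0$. By (EC.7) and the independence of $W$ and $Y$,

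$$G[\varsigma\,q_{\theta'-\mu_i}(Y)\,\ell_u]=\omega\langle q_{\theta'-\mu_i},v^\top\nabla\phi_u\rangle+O(\sigma^2h^{s-2}).$$

Set $\Xi=n\lambda\omega\kappa h^{s-1}$. Combining these bounds with (EC.4) and (EC.6), we obtain, for every $\vartheta$ and $u\in\mathcal F_\vartheta$,

$$\Big|\frac{\mathcal D(u)}\Xi-\frac1n\sum_i\langle q_{\theta'-\mu_i},q_\vartheta\rangle\Big|\le C\Big(\frac\kappa{c_1}+\eta+\frac1{\kappa K_0}+h^s\Big).\tag{EC.10}$$

The main term at $\vartheta=\theta'$ exceeds that at $\vartheta=\theta$ by

$$H=\frac1n\sum_{i,j}\pi_j(\theta_j'-\mu_{ij})(\theta_j'-\theta_j)\ge2\sum_j\pi_j\mathbf 1\{\theta_j\ne\theta_j'\}-\frac2n\sum_{i,j}\pi_j|\mu_{ij}|.$$

For a constant $c_2>0$ independent of $c_1$, the first term on the right exceeds $2c_2$ with probability tending to one. By (EC.8), the second has mean at most $Cc_1$. Fix $c_1$ so that $\mathbb P(H\ge c_2)\ge0.9$ for large $n$. Then choose $\kappa,\eta,K_0$ so that the right side of (EC.10) is at most $c_2/8$ for large $n$.

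*Step 4: the martingale is negligible.* We show that

$$\mathbb E\sup_{u\in\mathcal F_*}|\mathcal M(\ell_u)|=o(\Xi).\tag{EC.11}$$

Note that $\Xi\asymp\sqrt n\,\sigma\mathfrak b\,h^{s-1-r/2}\ge\sigma^2\ge n^{-2}$.

For any class with envelope $F$, we have $\mathbb E\sup|\mathcal M(g)|\le4\varepsilon n\,GF$. For $J$ functions with $\|g\|\le a$ and $|g|\le b$, the martingale Bernstein inequality (Freedman 1975) gives

$$\mathbb E\max|\mathcal M(g)|\le C\big(a\sqrt{\varepsilon n\log2J}+b\log2J\big).\tag{EC.12}$$

Using (EC.12) when $\log2J\le\varepsilon n$, and the envelope bound otherwise, also gives

$$\mathbb E\max|\mathcal M(g)|\le Cb\sqrt{\varepsilon n\log2J}.\tag{EC.13}$$

We first truncate. Let $\xi$ be a cutoff with bounded derivatives, equal to one for $|y|\le\log n$ and zero for $|y|\ge1+\log n$. Put $\bar\ell_u=\ell[\xi\phi_u]\mathbf 1\{\Lambda\le\log^2n\}$. For uniformly bounded $\phi,\phi'$,

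$$|\ell[\phi]-\ell[\phi']|\le|\phi-\phi'|(Y)+C\sum_S\nu(S)G_S|\phi-\phi'|.\tag{EC.14}$$

Hence the functions $\ell_u-\bar\ell_u$ have a bounded envelope of mean at most $Ce^{-c\log^2n}$. They contribute $o(\Xi)$.

Now chain over the scales $l=h,h/2,\dots$, stopping at the first $l\le\sigma$. There are $O(\log n)$ scales. At scale $l$, choose within $\{\xi\phi_u:u\in\mathcal F_*\}$ a supremum-norm $l^s$-net of log-cardinality $\widetilde O(l^{-r})$.

At the coarsest scale, Proposition 3.2, (EC.6) and (EC.7) give $\|\bar\ell_u\|\le C\sigma\mathfrak bh^{s-1}$ and $|\bar\ell_u|\le\widetilde O(\sigma\mathfrak b)$. By (EC.12) and $nh^{2s+r}\ge1$, this net contributes

$$\widetilde O\big(\sqrt\varepsilon\,\Xi+\sigma\mathfrak bh^{-r}\big)\le\widetilde O(\sqrt\varepsilon+h)\,\Xi.$$

A link $\Delta$ between consecutive nets has $\|\Delta\|_\infty\le Cl^s$ and $\|\Delta\|_{C^s}\le C$. The Landau–Kolmogorov interpolation inequality gives $\|\nabla^j\Delta\|_\infty\le Cl^{s-j}$ for $j=1,2$. By Proposition 3.2(c) and (EC.13), scale $l$ contributes

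$$\widetilde O\big\{\sqrt{\varepsilon n}\,l^{-r/2}(\sigma\mathfrak b\,l^{s-1}+\sigma^2l^{s-2})\big\}.\tag{EC.15}$$

One further link completes the chain. Differentiating the Gaussian kernel gives $|\partial^\alpha\mathsf Ou|\le L\sigma^{-|\alpha|}\sqrt{\alpha!}$. On cubes of side $\sigma$, Taylor polynomials of degree $\lceil\log n\rceil$ therefore approximate $\mathsf Ou$ within $o(n^{-4})$. Rounding their coefficients yields an $n^{-4}$-net of $\{\xi\phi_u\}$ with log-cardinality $\widetilde O(\sigma^{-r})$. The link to this net obeys (EC.15) with $l=\sigma$. By (EC.14), the remaining error is $O(n^{-3})$.

Each term of (EC.15) is monotone in $l$, so it is largest at an endpoint. Summing over scales, and using (EC.6) and $\mathfrak b\le C$,

$$\Xi^{-1}\mathbb E\sup_{\mathcal F_*}|\mathcal M(\ell_u)|\le\widetilde O\Big[h+h^{s/2}\big\{1+\mathfrak b^{-1}(\sigma/h)^{s-1-r/2}\big\}\Big]+o(1).$$

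This tends to zero by (4.1), which proves (EC.11).

*Step 5: conclusion.* With probability at least $0.4-o(1)$, the event in (EC.9) occurs, $H\ge c_2$, and $\sup_{\mathcal F_*}|\mathcal M(\ell_u)|\le c_2\Xi/8$. Suppose that $\widehat u\in\mathcal F_\theta$ on this event. Then the supremum of the criterion over $\mathcal F_{\theta'}$ exceeds its value at $\widehat u$ by at least $c_2\Xi/2$, contradicting (2.1).

By Step 1, some $\theta$ therefore satisfies $P_\theta^{\otimes n}(\widehat u\notin\mathcal F_\theta)\ge1/3$. When $\widehat u\notin\mathcal F_\theta$, Proposition 3.2(a) gives

$$\mathcal K_{\mathcal T}(u_\theta,\widehat u)\ge c\eta^2\kappa^2\sigma^2h^{2s-2}-C\sigma^{2s}\ge c'\sigma^2h^{2s-2},$$

provided $K_0$ is large enough. ∎

## EC.7. Proof of Corollary 4.1

If $h_\nu=h_n$, combine Theorems 4.1 and 4.2. Otherwise $\mathfrak b\ge\sigma/h$ for every $h\in[h_n,h_\nu]$. The braces in (4.1) are then bounded when $r\le2s-4$. They are also bounded when $\mathfrak b\asymp1$ and $r\le2s-2$. Theorems 4.2 and 4.3 with $h=h_\nu$ give the exact rate.

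For the last claim, apply Theorem 4.3 with $h=\min(h_\nu,\sqrt{h_n})$, and note that $h_\nu\lesssim h_n$ is equivalent to $\mathfrak b\lesssim\sigma/h_n$. ∎

## EC.8. Proof of Corollary 4.2

*Step 1: the loadings.* Let $\Pi=AA^\top$ and $\widehat\Pi=\widehat A\widehat A^\top$. Let $\widehat\Sigma$ and $\widehat\Sigma_f$ be the second-moment matrices of $X_i$ and $f_i$ in the first half of the sample. Put $\mathsf E=\widehat\Sigma-A\widehat\Sigma_fA^\top-\sigma^2I$. Optimality of $\widehat A$ gives

$$\tfrac12\lambda_{\min}(\widehat\Sigma_f)\,|\widehat\Pi-\Pi|^2\le\langle\mathsf E,\widehat\Pi-\Pi\rangle.$$

The range of $\widehat\Pi-\Pi$ lies in $\bigotimes_d\operatorname{span}(A_d,\widehat A_d)$, which has an orthonormal basis of at most $2^Dr$ rank-one tensors. The right side is therefore at most $2^Dr\,|\widehat\Pi-\Pi|\sup|x^\top\mathsf Ey|$, with the supremum over unit rank-one tensors $x,y$.

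By multilinearity, this supremum is at most twice the maximum over a product of $1/(4D)$-nets, of size $e^{Cp_{\max}}$. Each $x^\top\mathsf Ey$ is an average of centered variables with subexponential norm at most $C\sigma$. Also, $\lambda_{\min}(\widehat\Sigma_f)\ge1/(2L)$ with probability tending to one. Bernstein's inequality yields

$$|\widehat\Pi-\Pi|=O_P\big(\sigma\sqrt{p_{\max}/n}\big).$$

Aligning the two bases gives an orthogonal $Q$ with $|\widehat AQ-A|\le|\widehat\Pi-\Pi|$.

*Step 2: the core.* Condition on the first half of the sample and on the mask. Let $\widetilde P$ be the law of $\widehat AQf+\sigma e$. It belongs to the model with loadings $\widehat A$, because $\mathcal U$ is rotation invariant. Joint convexity of $\chi^2$ gives

$$\zeta^2:=\chi^2(P_u\|\widetilde P)\le\mathbb E_f\exp\{|(\widehat AQ-A)f|^2/\sigma^2\}-1=O_P(p_{\max}/n).$$

Replacing $A$ by $\widehat AQ$ changes every $B_S$ by $o_P(\sigma)$, uniformly in $S$. With probability tending to one, all regular masks remain regular with constant $c_0/2$. By Proposition 3.1, the complementary pair has imbalance $O_P(\sigma)$ under $\widehat A$, so its resolution is $h_{n/2}$ with probability tending to one.

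Let $\widetilde K$ be the conditional law of $X_{\mathcal T}$ given $X_{\mathcal T^c}$ under $\widetilde P$, and put $g=\log(\widetilde K/\widehat K^{\mathcal T})$. By (EC.5) and Proposition 3.2(a),

$$\max_{\mathcal T\text{ regular}}\widetilde Pg=O_P(\sigma^2h_n^{2s-2}+\zeta^2).$$

Since $g$ is a bounded conditional log-likelihood ratio, $\widetilde Pg^2\le C\widetilde Pg$. The chain rule for KL divergence and Cauchy–Schwarz now give

$$\mathcal K_{\mathcal T}(u,\widehat K^{\mathcal T})\le\operatorname{KL}(P_u\|\widetilde P)+\widetilde Pg+\zeta(\widetilde Pg^2)^{1/2}\le C(\zeta^2+\widetilde Pg).\qquad∎$$
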